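# Nearest-Neighbour Bounds on Information Leakage under One-Try Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker observes $n$ independent executions of a finite information hiding system and makes one guess about the secret. Boreale, Pampaloni and Paolini proved that the error probability approaches an explicit limit exponentially fast. We determine its distance from that limit, for every $n$, up to a factor that depends only on the number $l$ of observables. Keep one most probable secret from each indistinguishability class, and assign to it the prior-weighted error of the two-secret problem against its most confusable rival. If $N(n)$ is the sum of these errors, then the distance lies between $N(n)/2$ and $64^{l}N(n)$. The constants do not depend on $n$, the number of secrets, the prior or the entries of the channel matrix, and an exponential dependence on $l$ is necessary. We also replace the prefactor $(n+1)^l$ of the earlier theorem by $64^l$, at the optimal rate. For channels with bounded likelihood ratios we obtain an explicit formula, correct up to factors that depend on $l$ and on the bound.

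**Keywords:** quantitative information leakage, Bayes risk, multiple hypothesis testing, Chernoff information, correlation inequalities.

## 1 Introduction

A program or protocol that handles a secret can be described by a channel from secrets to observables. When the attacker has a single guess, the natural measure of security is the probability that the best guess is wrong [18]. If the system runs repeatedly on the same secret, this probability decreases, and one needs to know its value $P_e(n)$ after $n$ runs.

Boreale, Pampaloni and Paolini [3] proved the following. Group together the secrets that have the same row in the channel matrix, and let $P^*$ be the sum of the largest prior probabilities of the groups. If there are $l$ observables, then for some $\epsilon>0$

$$0\;\le\;P_e(n)-(1-P^*)\;\le\;P^*\,(n+1)^{l}\,2^{-n\epsilon},\tag{1}$$

where the upper bound requires $n$ to exceed a threshold that depends on the prior. The number of secrets does not appear in the prefactor, which matters because secrets are typically far more numerous than observables. However, the two sides of (1) do not match. Even the best value of $\epsilon$ reflects only the two closest rows, whose prior probability may be negligible.

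In this paper we replace (1) by matching bounds that keep its independence of the number of secrets. We show that

$$\tfrac12\,N(n)\;\le\;P_e(n)-(1-P^*)\;\le\;64^{l}\,N(n)\qquad\text{for all }n\ge0,$$

where $N(n)$ is a sum with one two-secret error for each group. No assumption is made on the prior or on the entries of the matrix. We also show that $64^l$ cannot be replaced by a subexponential function of $l$. We have not tried to optimize the base.

The result reduces the analysis of a system to that of pairs of rows. Combined with estimates for pairs, it locates the number of runs needed to come within a given threshold of the limit, up to a factor $4$ in that number and a factor depending on $l$ in the threshold. This bears on a question left open in [3, Sect. 7].

*Related work.* The optimal rate in (1) is the least Chernoff information between distinct rows. This is due to Chernoff [6] for two hypotheses, and to Salikhov [16] and Leang and Johnson [12] for several. The same rate governs many other leakage measures [19,20], and Park and Lee [14] determine the exponent for general losses. For a fixed system and $n\to\infty$, the prefactor can be studied by the method of Bahadur and Rao [1]. Cheng and Liu [5] give pairwise bounds and nearly exact asymptotics for several hypotheses, including quantum ones. Our result does not sharpen such expansions. Its content is that one estimate holds uniformly in $n$ and over all systems with $l$ observables.

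The usual bounds for finite $n$ place the error between the largest two-secret error and the sum of all of them. Each can be wrong by a factor proportional to the number of secrets. Smith and Smith [17] bound the largest possible leakage of $n$ runs in terms of $l$, which is a worst-case question. We know of no earlier two-sided estimate for a given system whose constants are free of both $n$ and the number of secrets.

Our lower bound is the easy half. It is a version of the nearest-neighbour bounds of detection theory [8], and is related to Hunter's spanning-tree inequality [10]. The new part is the upper bound. Its proof uses the counting in Hellinger shells of Le Cam [11] and Birgé [2]. It also adapts two ideas from computational geometry: sorting neighbours by direction [21], and charging contacts between balls to the smaller ball [13]. The main additional step, needed for unequal priors, uses Harris's inequality [9] to show that distant rivals in the same direction are easily confused with each other.

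*Structure of the paper.* Section 2 collects standard tools. Section 3 defines the model and the quantity $N(n)$. Section 4 states and proves the bounds. Section 5 gives two examples, the first of which shows that the exponential dependence on $l$ is necessary. Section 6 concludes.

## 2 Notations and Standard Tools

For a distribution $q$ on a finite set, $q^n$ is its $n$-fold product. We write $\ln$ for the natural logarithm and $\log$ for the logarithm in base 2. The following facts are standard; see [4,7].

*Harris's inequality.* Let $F,F'$ be bounded functions of finitely many independent real random variables, each monotone in every variable. If their directions of monotonicity agree in every variable, then $\mathbb E[FF']\ge\mathbb E[F]\,\mathbb E[F']$. If the directions are opposite in every variable, the reverse inequality holds.

*Poisson estimates.* Put $\mathrm{Po}_\mu(k)=e^{-\mu}\mu^k/k!$. For $k\ge1$ we have $\sqrt{2\pi k}\le k!\,(e/k)^k\le e\sqrt k$ and $0\le k\ln(k/\mu)-k+\mu\le(k-\mu)^2/\mu$. Hence, for $n\ge1$,

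$$\mathrm{Po}_\mu(k)\le\frac1{\sqrt{2\pi k}}\quad(k\ge1),\qquad \mathrm{Po}_\mu(k)\ge\frac{e^{-(k-\mu)^2/\mu}}{e\sqrt n}\quad(0\le k\le n).\tag{2}$$

A Poisson variable $V$ of mean at most $n$ satisfies

$$\Pr(|V-\mathbb EV|>y)\le2e^{-y^2/(4n)}\qquad(0\le y\le n).\tag{3}$$

*Berry–Esseen theorem.* Let $W$ be a constant plus a sum of i.i.d. variables with values in $[-B,B]$, and let $\sigma^2>0$ be its variance. The probability that $W$ lies in any given interval differs by at most $4B/\sigma$ from that for a normal variable with the same mean and variance.

## 3 Error Probability, Leakage, Nearest Neighbours

We use the model of [3]. A system has a finite set $\mathcal S$ of secret states, a prior $p$ on $\mathcal S$, a set $\mathcal O$ of $l$ observables, and a distribution $p_s$ on $\mathcal O$ for each state $s$, called its *row*. For $x\in\mathcal O^n$ put $f_s(x)=p(s)\,p_s^n(x)$. The error probability of an optimal guess is

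$$P_e(n)=1-\sum_{x\in\mathcal O^n}\max_{s\in\mathcal S}f_s(x).$$

Two states are *indistinguishable* if their rows are equal. Discard the classes of prior probability zero, and choose a most probable state from each remaining class. Let $\mathcal R$ be the set of these representatives, $K=|\mathcal R|$, and $P^*=\sum_{s\in\mathcal R}p(s)$. If $K=1$ then $P_e(n)=1-P^*$ for all $n$. We therefore assume $K\ge2$, which implies $l\ge2$. From now on, states are elements of $\mathcal R$.

**Definition 1 (gap).** *The* gap *after $n$ observations is $G(n)=P_e(n)-(1-P^*)$.*

The maximum in $P_e(n)$ is attained on $\mathcal R$, so

$$G(n)=\sum_{x\in\mathcal O^n}\Big(\sum_{s\in\mathcal R}f_s(x)-\max_{s\in\mathcal R}f_s(x)\Big).\tag{4}$$

The additive leakage of [3] falls short of its limit by exactly $G(n)$, and the multiplicative leakage by $G(n)/\max_sp(s)$. All our bounds thus apply to both.

**Definition 2 (nearest-neighbour sum).** *For distinct $s,t\in\mathcal R$, put*

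$$b_n(s,t)=\sum_{x\in\mathcal O^n}\min\{f_s(x),f_t(x)\},\qquad m_n(s)=\max_{t\ne s}b_n(s,t),\qquad N(n)=\sum_{s\in\mathcal R}m_n(s).$$

Thus $b_n(s,t)$ is the prior-weighted error of an attacker who only has to decide between $s$ and $t$. We drop the subscript $n$ when it is fixed. Comparing each state with a maximizer at $x$ gives the union bound: for every nonempty $T\subseteq\mathcal R$,

$$\sum_x\Big(\sum_{s\in T}f_s(x)-\max_{s\in T}f_s(x)\Big)\le\sum_{\{s,t\}\subseteq T}b(s,t).\tag{5}$$

We fix a total order $\prec$ on $\mathcal R$ such that $t\prec s$ implies $p(t)\le p(s)$. For $0<\alpha<1$ let

$$\Lambda_{st}(\alpha)=\sum_op_s(o)^\alpha p_t(o)^{1-\alpha},\qquad d(s,t)=n\big(1-\Lambda_{st}(\tfrac12)\big)=\frac n2\sum_o\Big(\sqrt{p_s(o)}-\sqrt{p_t(o)}\Big)^2.$$

Then $0\le d\le n$, and $\sqrt d$ is the Euclidean distance between the points $\sqrt{np_s/2}$ of $\mathbb R^l$.

## 4 Bounds for Every Number of Observations

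*Main results.* Our main theorem is the following.

**Theorem 1.** *For every system with $l$ observables and $K\ge2$, and every $n\ge0$,*

$$\tfrac12\,N(n)\;\le\;G(n)\;\le\;64^{l}\,N(n).$$

The theorem says that, up to a constant, each secret needs to be compared with only one rival. A single secret may well have many equally dangerous rivals. We shall show that all but a bounded number of them are then so easily confused with each other that their own terms in $N(n)$ cover the error. We begin with two standard estimates.

**Lemma 1.** *Let $n\ge1$, $t\prec s$ and $d=d(s,t)$.*

1. *$b(s,t)\le p(t)$ and $b(s,t)\le p(s)e^{-d}$.*
2. *If $d\le n/2$, then $b(s,t)\ge\frac12p(t)e^{-3d}$.*

*Proof.* Let $\beta=\Lambda_{st}(\frac12)=1-d/n$. A minimum is at most the geometric mean, so $b(s,t)\le p(s)\beta^n\le p(s)e^{-d}$. The bound by $p(t)$ is immediate. Cauchy–Schwarz gives

$$\beta^{2n}\le\sum_x\min(p_s^n,p_t^n)\cdot\sum_x\max(p_s^n,p_t^n)\le2\sum_x\min(p_s^n,p_t^n).\tag{6}$$

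Part 2 follows, because $\ln(1-v)\ge-3v/2$ for $0\le v\le\frac12$. ∎

**Lemma 2.** *Let $T$ be a set of states with $d(s,t)\ge D_0>0$ for all distinct $s,t\in T$.*

1. *For any state $s$, at most $(1+2\sqrt{D/D_0})^l$ states $t\in T$ satisfy $d(s,t)\le D$.*
2. *For $s\in T$, we have $\sum_{t\in T\setminus\{s\}}(D_0/d(s,t))^l\le2\cdot9^l$.*

*Proof.* For part 1, the open Euclidean balls of radius $\sqrt{D_0}/2$ around these points are disjoint and lie in a ball of radius $\sqrt D+\sqrt{D_0}/2$. Compare volumes. For part 2, list $T\setminus\{s\}$ by increasing distance from $s$. By part 1, the $i$-th state $t$ satisfies $i\le(9d(s,t)/D_0)^{l/2}$, so its term is at most $9^l/i^2$. ∎

We shall use part 2 together with the inequalities

$$e^{-y/2}\le(l/y)^l\quad(y>0),\qquad e^{-y/(2l^2)}\le(l/y)^l\quad(y\ge56\,l^4).\tag{7}$$

To check them, put $v=y/l$. The first is $v\le e^{v/2}$. The second follows from $\ln v\le3v^{1/3}\le v/(2l^2)$, which holds for $v\ge56\,l^3$.

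*Distant rivals.* Lemma 2 counts rivals at one scale of distance. With unequal priors this is not enough, since a very probable state can be a dangerous rival from arbitrarily far away. The next three lemmas handle all large scales at once. In them we assume that $n\ge1$ and that all entries of all rows are positive.

Fix a state $t$ and an observable $o_0$ with $p_t(o_0)\ge1/l$. For $s\ne t$ and $o\ne o_0$ put

$$u_s(o)=\frac{p_s(o)/p_s(o_0)}{p_t(o)/p_t(o_0)},\qquad \Delta_s(o)=\frac{\big(\sqrt{p_t(o)p_s(o_0)}-\sqrt{p_t(o_0)p_s(o)}\big)^2}{p_s(o)+p_s(o_0)}.$$

The *sign vector* of $s$ records, for each $o\ne o_0$, whether $u_s(o)\ge1$. The *pivot* of $s$ is an observable $o_s$ that maximizes $\Delta_s$. The two together form the *signature* of $s$ relative to $t$. There are at most $l\,2^{l-1}$ signatures.

The denominator of $\Delta_s(o)$ is at most $1$. Hence, with $\beta=\Lambda_{st}(\frac12)$,

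$$\sum_{o\ne o_0}\Delta_s(o)\ge p_s(o_0)+p_t(o_0)-2\beta\sqrt{p_s(o_0)p_t(o_0)}\ge p_t(o_0)(1-\beta^2)\ge\frac{1-\beta}{l}.$$

It follows that

$$n\,\Delta_s(o_s)\ge d(s,t)/l^2.\tag{8}$$

For distinct $t,s,s'$, write $b(t,s,s')=\sum_x\min\{f_t(x),f_s(x),f_{s'}(x)\}$. We bound this quantity from both sides.

**Lemma 3.** *Let $\rho\ge1$ and $n\ge12\,l^3\rho$. Suppose that $s,s'$ have the same sign vector, and that $b(s,t)$ and $b(s',t)$ are at least $p(t)e^{-\rho}$. Then $b(t,s,s')\ge p(t)e^{-14l^2\rho}$.*

*Proof.* Let $Z=(Z_o)_{o\ne o_0}$ count the occurrences of each observable in a sample from $p_t^n$. The ratio $f_s/f_t$ equals $a_s\prod_{o\ne o_0}u_s(o)^{Z_o}$ for a constant $a_s>0$. For every vector $z$ of nonnegative integers, define

$$F(z)=\min\Big\{1,\;a_s\prod_{o\ne o_0}u_s(o)^{z_o}\Big\},$$

and define $F'$ in the same way from $s'$. Then $\mathbb EF(Z)\ge e^{-\rho}$, $\mathbb EF'(Z)\ge e^{-\rho}$, and $b(t,s,s')\ge p(t)\,\mathbb E[F(Z)F'(Z)]$.

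Let $Y=(Y_o)_{o\ne o_0}$ have independent Poisson coordinates with means $np_t(o)$. Put $\mu=np_t(o_0)$, so that $\mu\ge n/l\ge1$, and write $|z|=\sum_oz_o$. A multinomial vector is a Poisson vector conditioned on its total, so for $|z|\le n$

$$\frac{\Pr(Z=z)}{\Pr(Y=z)}=\frac{\mathrm{Po}_\mu(n-|z|)}{\mathrm{Po}_n(n)}.\tag{9}$$

The numerator on the right is at most $\mathrm{Po}_\mu(\lfloor\mu\rfloor)$, and $\lfloor\mu\rfloor\ge\mu/2$. By (2), the ratio is at most $e\sqrt{n/(\pi\mu)}\le2\sqrt l$. Hence $\mathbb EF(Y)$ and $\mathbb EF'(Y)$ are at least $e^{-\rho}/(2\sqrt l)$. Since the sign vectors agree, Harris's inequality gives

$$\mathbb E[F(Y)F'(Y)]\ge\frac{e^{-2\rho}}{4l}.$$

Put $y=\sqrt{12\,l\rho n}$. The assumption on $n$ gives $y\le n/l\le\mu$. Let $A$ be the set of $z$ with $\big||z|-(n-\mu)\big|\le y$. Since $3l\rho\ge2\rho+\ln(16\,l)$, inequality (3) yields

$$\Pr(Y\notin A)\le2e^{-3l\rho}\le\frac{e^{-2\rho}}{8l}.$$

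For $z\in A$, the integer $k=n-|z|$ satisfies $0\le k\le n$ and $|k-\mu|\le y$. By (2), the ratio (9) is then at least $\frac12e^{-y^2/\mu}\ge\frac12e^{-12l^2\rho}$. As $0\le FF'\le1$, we conclude that

$$\mathbb E[F(Z)F'(Z)]\ge\frac12e^{-12l^2\rho}\cdot\frac{e^{-2\rho}}{8l}\ge e^{-12l^2\rho-3l\rho}\ge e^{-14l^2\rho}.\qquad∎$$

**Lemma 4.** *Suppose that the sign vectors of $s,s'$ agree at $o$, and let $\Delta=\min\{\Delta_s(o),\Delta_{s'}(o)\}$. Then $b(t,s,s')\le\sqrt{p(t)\,b(s,s')}\;e^{-n\Delta/2}$.*

*Proof.* Exchanging $s$ and $s'$ if necessary, assume that $u_s(o)$ lies between $1$ and $u_{s'}(o)$. Put $\tau=p_t(o)+p_t(o_0)$. Let $q$ be the distribution that agrees with $p_t$ outside $\{o,o_0\}$ and divides the remaining mass $\tau$ in the ratio $p_s(o):p_s(o_0)$. Expectations below are under $q^n$. Define

$$\chi=p_t^n/q^n,\qquad\psi=\min\{f_s,f_{s'}\}/q^n.$$

Then $\mathbb E\psi=b(s,s')$. Bounding a minimum by the geometric mean gives $b(t,s,s')\le\sqrt{p(t)}\;\mathbb E\sqrt{\chi\psi}$.

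Let $X$ be the sample with $o$ and $o_0$ merged into one symbol, and let $M$ be the number of occurrences of that symbol. Given $X$, these $M$ positions carry independent choices between $o_0$ and $o$. Changing one of them from $o_0$ to $o$ has the following effects:

- it leaves $f_s/q^n$ unchanged;
- it multiplies $f_{s'}/q^n$ by $u_{s'}(o)/u_s(o)$;
- it multiplies $\chi$ by $1/u_s(o)$.

Thus $\psi$ and $\chi$ are monotone in opposite directions, and Harris's inequality gives

$$\mathbb E\big[\sqrt{\chi\psi}\,\big|\,X\big]\le\mathbb E\big[\sqrt\chi\,\big|\,X\big]\;\mathbb E\big[\sqrt\psi\,\big|\,X\big]=\theta^M\,\mathbb E\big[\sqrt\psi\,\big|\,X\big],$$

where $\theta=\big(\sqrt{p_t(o)q(o)}+\sqrt{p_t(o_0)q(o_0)}\big)/\tau$. Lagrange's identity shows that $\tau(1-\theta^2)=\Delta_s(o)$. Since $M$ is binomial with parameters $n$ and $\tau$, we have $\mathbb E\theta^{2M}=(1-\Delta_s(o))^n\le e^{-n\Delta}$. By Cauchy–Schwarz and Jensen's inequality,

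$$\mathbb E\sqrt{\chi\psi}\le\sqrt{\mathbb E\theta^{2M}\cdot\mathbb E\psi}\le e^{-n\Delta/2}\sqrt{b(s,s')}.\qquad∎$$

**Lemma 5.** *Let $\rho\ge1$. Suppose that $s,s'$ have the same signature, that $b(s,t)$ and $b(s',t)$ are at least $p(t)e^{-\rho}$, and that $56\,l^4\rho\le d(s,t)\le d(s',t)$. Then*

$$b(s,s')\ge p(t)\,e^{d(s,t)/(2l^2)}.$$

*Proof.* We have $n\ge d(s,t)\ge12\,l^3\rho$, so Lemma 3 applies. Combine it with Lemma 4 at the common pivot, and use (8). This gives $b(s,s')\ge p(t)\exp\big(d(s,t)/l^2-28\,l^2\rho\big)$. Finally, $28\,l^2\rho\le d(s,t)/(2l^2)$. ∎

We can now prove the theorem.

*Proof (of Theorem 1).* **Lower bound.** For each $s$ choose $\phi(s)\ne s$ with $m(s)=b(s,\phi(s))$. Fix $x$, and let $s^*$ maximize $f_s(x)$. Then

$$\sum_s\min\{f_s(x),f_{\phi(s)}(x)\}\le f_{\phi(s^*)}(x)+\sum_{s\ne s^*}f_s(x)\le2\sum_{s\ne s^*}f_s(x).$$

Summing over $x$ gives $N(n)\le2G(n)$.

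**Upper bound for $n\le2l$.** Call two sequences of the same *type* if one is a permutation of the other. Each $f_s$ is constant on a type, so one state $s^*$ is a maximizer throughout that type. The contribution of the type to (4) is therefore at most $\sum_{s\ne s^*}b(s,s^*)\le N(n)$. There are $\binom{n+l-1}{l-1}\le2^{n+l}\le8^l$ types, which settles this case.

From now on let $n>2l$. Both (4) and $N(n)$ are continuous in the rows. By mixing every row with a vanishing amount of the uniform distribution, we may assume that all entries are positive.

**Removing crowded states.** Call $t$ *crowded* if $d(s,t)\le l$ for some $s\succ t$. For such a state, Lemma 1(2) gives $p(t)\le2e^{3l}m(t)$. Let $T$ be the set of the other states. It is nonempty, and $d(s,t)>l$ for distinct $s,t\in T$. By (4) and (5),

$$G(n)\le2e^{3l}\sum_{t\notin T}m(t)+\sum_{s,t\in T,\ t\prec s}b(s,t).\tag{10}$$

Call a pair $t\prec s$ in $T$ *light* if

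$$b(s,t)\le2\,m(s)\,\big(l/d(s,t)\big)^l.$$

Otherwise call $s$ a *heavy rival* of $t$. By Lemma 2(2), the light pairs contribute at most $4\cdot9^l\sum_{s\in T}m(s)$ to (10).

**Counting heavy rivals.** Fix $t\in T$ and $\rho\ge1$. Let $H$ be the set of heavy rivals $s$ of $t$ with

$$e^{-\rho}<b(s,t)/p(t)\le e^{1-\rho}.$$

We claim that $|H|\le8\,l\,9^l$.

First consider the states $s\in H$ with $d(s,t)\ge56\,l^4\rho$. Suppose that two of them, $s$ and $s'$, have the same signature relative to $t$, with $d(s,t)\le d(s',t)$. By Lemma 5 and (7),

$$b(s,t)\le p(t)\le m(s)\,e^{-d(s,t)/(2l^2)}\le m(s)\,\big(l/d(s,t)\big)^l.$$

This contradicts the heaviness of $s$. Hence there are at most $l\,2^{l-1}$ such states.

Next, for $D>0$, consider the states $s\in H$ with $D\le d(s,t)\le2D$. Suppose that two of them, $s\prec s'$, satisfy $d(s,s')\le D/8$. Then $d(s,s')\le d(s,t)/8\le n/8$, so Lemma 1(2) gives $m(s)\ge\frac12p(s)e^{-d(s,t)/2}$. By Lemma 1(1) and (7),

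$$b(s,t)\le p(s)e^{-d(s,t)}\le2\,m(s)\,e^{-d(s,t)/2}\le2\,m(s)\,\big(l/d(s,t)\big)^l,$$

which is again a contradiction. So Lemma 2(1) applies with $D_0=D/8$, and there are at most $9^l$ such states.

It remains to count the intervals $[D,2D]$ that are needed. If $s\in H$ and $d(s,t)\le n/2$, then Lemma 1(2) gives $\rho\le3d(s,t)+1+\ln2\le4d(s,t)$, because $d(s,t)>l\ge2$. Thus every $s\in H$ with $d(s,t)<56\,l^4\rho$ satisfies

$$d(s,t)\in[\rho/4,\;56\,l^4\rho]\cup[n/2,\;n].$$

This set is covered by at most $10+4\log l\le7l$ intervals of the form $[D,2D]$. Therefore $|H|\le l\,2^{l-1}+7\,l\,9^l\le8\,l\,9^l$, as claimed.

**Summation.** Every heavy rival $s$ of $t$ satisfies $m(t)e^{-k-1}<b(s,t)\le m(t)e^{-k}$ for some integer $k\ge0$. Apply the claim with $\rho=1+k+\ln(p(t)/m(t))$, which is at least $1$. The heavy rivals of $t$ then contribute at most

$$8\,l\,9^l\,m(t)\sum_{k\ge0}e^{-k}\le13\,l\,9^l\,m(t)$$

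to (10). Altogether,

$$G(n)\le2e^{3l}\sum_{t\notin T}m(t)+(4+13\,l)\,9^l\sum_{t\in T}m(t).$$

For $l\ge2$, both coefficients are at most $64^l$. ∎

*Remark 1.* The constant $\frac12$ is attained when $K=2$. The factor $64^l$ may be replaced by $\binom{n+l-1}{l-1}$, by the argument with types, or by $(K-1)/2$, by (5), whenever these are smaller.

*Remark 2 (infinitely many secrets).* Theorem 1 also holds for countable $\mathcal S$, with a supremum in the definition of $m_n$. Indeed, both (4) and $N(n)$ are homogeneous in the prior, so the theorem applies to every finite subset of $\mathcal R$ with at least two elements. Now exhaust $\mathcal R$ by such subsets and use monotone convergence.

*Rate of convergence.* We first give a bound in the form of (1). Let

$$C=\min_{s\ne t}\Big(-\log\inf_{0<\alpha<1}\Lambda_{st}(\alpha)\Big)$$

be the least Chernoff information between distinct rows. It is positive, and it is the largest possible rate [12,16]. If $C=\infty$, the rows have disjoint supports and $G(n)=0$ for $n\ge1$.

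**Proposition 1.** *If $C<\infty$, then $G(n)\le P^*\,64^l\,2^{-nC}$ for every $n\ge0$ and every prior.*

*Proof.* Put $\gamma=nC\ln2$. If $\gamma\le l$, the bound follows from $G(n)\le P^*$. Assume $\gamma>l$. For $t\prec s$ we have $b(s,t)\le p(s)\Lambda_{st}(\alpha)^n$ for every $\alpha$. So by (5) and Lemma 1(1), it suffices to show that for every $s$

$$\sum_{t\ne s}\min\{e^{-\gamma},e^{-d(s,t)}\}\le64^le^{-\gamma}.$$

Unless $\Lambda_{st}$ vanishes, the function $-\ln\Lambda_{st}$ is concave and nonnegative, so its supremum is at most twice its value at $\frac12$. Hence $\gamma\le3d(s,t)$ whenever $d(s,t)\le n/2$. All pairs therefore satisfy $d\ge D_0$, where $D_0=\min\{\gamma/3,n/2\}$.

The states with $d(s,t)\le2\gamma$ satisfy $d(s,t)\le6D_0$. By Lemma 2(1), there are at most $6^l$ of them. If some state has $d(s,t)>2\gamma$, then $n>2\gamma$, so $D_0=\gamma/3>l/3$. By (7), such a state contributes at most

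$$e^{-\gamma}e^{-d(s,t)/2}\le e^{-\gamma}\big(3D_0/d(s,t)\big)^l.$$

By Lemma 2(2), the whole sum is at most $(6^l+2\cdot27^l)e^{-\gamma}\le64^le^{-\gamma}$. ∎

To make Theorem 1 explicit, we insert estimates for two states. Define the Chernoff bound

$$\bar b_n(s,t)=\inf_{0<\alpha<1}p(s)^\alpha p(t)^{1-\alpha}\Lambda_{st}(\alpha)^n.$$

Suppose in addition that all rows have the same support. Let $\alpha\in[0,1]$ be the minimizer of the continuous extension of this expression. Let $V$ be the variance of $\ln(p_s/p_t)$ under the distribution proportional to $p_s^\alpha p_t^{1-\alpha}$, and put

$$\tilde b_n(s,t)=\frac{\bar b_n(s,t)}{1+\min\{\alpha,1-\alpha\}\sqrt{nV}}.$$

Define $\bar N(n)$ and $\tilde N(n)$ like $N(n)$, with $\bar b_n$ and $\tilde b_n$ in place of $b_n$. Each term requires only a one-dimensional convex minimization.

**Corollary 1.** *Let $n\ge1$.*

1. *For every system, $\frac1{32}\bar N(4n)\le G(n)\le64^l\,\bar N(n)$.*
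2. *Suppose that $p_s(o)\le e^Bp_t(o)$ for all $s,t\in\mathcal R$ and $o\in\mathcal O$, where $B\ge1$. Then*
$$\tfrac12e^{-61B}\,\tilde N(n)\le G(n)\le4B\cdot64^l\,\tilde N(n).$$

The two-state estimates used here are of a known kind: see [15] for part 1 and [1,22] for part 2. We prove them in the form we need.

*Proof.* 1. By Theorem 1, it suffices to show that $\bar b_{4n}/16\le b_n\le\bar b_n$. The second inequality is immediate. For the first, let $a=p(s)/p(t)\ge1$ and $v=b_n(s,t)/p(t)$. If $v=0$ then $\Lambda_{st}=0$, and if $v=1$ then $\bar b_{4n}\le p(t)=b_n$. So assume $0<v<1$.

If $\sqrt a\le1/v$, take $\alpha=\frac12$. By (6), $\bar b_{4n}/p(t)\le\sqrt a\,(2v)^2\le4v$.

Otherwise choose $\alpha\in(0,\frac12)$ with $a^\alpha=1/v$. The set $A=\{x:a\,p_s^n(x)\ge p_t^n(x)\}$ has $p_t^n(A)\le v$. Using Hölder's inequality on $A$, and $p_s^n<p_t^n/a$ outside $A$, we obtain

$$\Lambda_{st}(\alpha)^n\le v^{1-\alpha}+a^{-\alpha}\le2\sqrt v.$$

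Hence $\bar b_{4n}/p(t)\le v^{-1}(2\sqrt v)^4=16v$.

2. It suffices to show that $e^{-61B}\tilde b_n\le b_n\le4B\,\tilde b_n$. By symmetry assume $\alpha\le\frac12$. Let $W=\ln(f_s/f_t)$, under the $n$-fold product of the distribution proportional to $p_s^\alpha p_t^{1-\alpha}$. Its standard deviation is $\sigma=\sqrt{nV}>0$, and

$$b_n=\bar b_n\,\mathbb Ew(W),\qquad\text{where }w(y)=\min\{e^{(1-\alpha)y},e^{-\alpha y}\}.$$

The optimality of $\alpha$ gives $\mathbb EW=0$ if $\alpha>0$, and $\mathbb EW\ge0$ if $\alpha=0$.

We have $w(y)\le e^{-\alpha|y|}\le1$. If $\alpha>0$, applying the Berry–Esseen theorem to the level sets of $e^{-\alpha|y|}$ gives

$$\mathbb Ew(W)\le\frac{0.8}{\alpha\sigma}+\frac{4B}{\sigma}\le\frac{3B}{\alpha\sigma}.$$

In all cases, therefore, $\mathbb Ew(W)\le4B/(1+\alpha\sigma)$.

For the lower bound, suppose first that $\sigma<30B$. By Chebyshev's inequality, $|W-\mathbb EW|\le60B$ with probability at least $\frac34$, and on this event $w(W)\ge e^{-60B}$. Now suppose that $\sigma\ge30B$, and put $h=\min\{\sigma,\max\{30B,1/\alpha\}\}$, with $1/0=\infty$. The standard normal density exceeds $0.24$ on $[0,1]$, so

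$$\Pr(0\le W-\mathbb EW\le h)\ge\frac{0.24h-4B}{\sigma}\ge\frac{h}{10\sigma}\ge\frac1{10(1+\alpha\sigma)}.$$

On this event $w(W)\ge e^{-\alpha h}\ge e^{-15B}$. Both cases give $\mathbb Ew(W)\ge e^{-61B}/(1+\alpha\sigma)$. ∎

*Remark 3 (reaching a threshold).* For $\delta>0$, let $n^*(\delta)$ be the least $n\ge1$ with $G(n)\le\delta$, and let $\bar n(\delta)$ be the least $n\ge1$ with $\bar N(n)\le\delta$. Part 1 gives, for every system,

$$\tfrac14\,\bar n(32\,\delta)\le n^*(\delta)\le\bar n(64^{-l}\delta).$$

## 5 Examples

*Probing the bits of a key.* This example shows that the factors in Theorem 1 and Proposition 1 must grow exponentially with $l$, even if $n$ is required to be large.

**Proposition 2.** *For every $l\ge25$ and $n\ge l$, there is a system with $l$ observables and a uniform prior such that $G(n)\ge\frac12$, while $N(n)$ and $2^{-nC}$ are both at most $e^{-(l-2)/128}$.*

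*Proof.* Let $h=\lfloor(l-1)/2\rfloor\ge12$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-h/8}$ of $\{0,1\}^h$. A greedy choice therefore gives $K\ge e^{h/8}$ keys with pairwise Hamming distances above $h/4$. These keys are the secrets.

Put $\theta=h/(16n)$. With probability $\theta$, a run on the key $s$ reveals $(i,s_i)$ for a uniformly chosen position $i$. Otherwise it outputs a blank. This uses $2h+1$ observables; add an unused one if $l$ is even.

The rows are distinct, so $P^*=1$. Since $\sum_o\max_sp_s(o)\le1+\theta$, the probability of a correct guess is at most $(1+\theta)^n/K\le e^{-h/16}<\frac12$. Hence $G(n)\ge\frac12$.

Two rows agree wherever both are positive, and their common mass is at most $1-\theta/4$. Hence $N(n)$ and $2^{-nC}$ are at most $(1-\theta/4)^n\le e^{-h/64}\le e^{-(l-2)/128}$. ∎

*Hiding the size of a group.* Let the secret be an integer $k\ge1$, with prior proportional to $k^{-a}$ for some $a>1$. Each run reveals one bit, which is $1$ with probability $\theta_k=1/(k+1)$. For instance, the bit may tell whether a given user was selected from a group containing $k$ others. No exponential bound holds here, but Remark 2 gives the exact order:

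$$P_e(n)=\Theta\big(n^{-(a-1)/3}\big).$$

To see this, note that $d(j,k)$ lies between $\frac n2(\sqrt{\theta_j}-\sqrt{\theta_k})^2$ and twice that value. In particular, $d(j,k)\le n/2$. All implied constants below depend only on $a$.

For $k>n^{1/3}$ we have $d(k,k+1)=O(1)$, so Lemma 1 gives $m_n(k)=\Theta(p(k))$. These states contribute $\Theta(n^{-(a-1)/3})$ to $N(n)$.

Now let $k\le n^{1/3}$. A rival $j>k/2$ has $p(j)=O(p(k))$ and $d(j,k)=\Omega(n/k^3)$. A rival $j\le k/2$ has $d(j,k)=\Omega(n^{2/3})$. In both cases Lemma 1(1) gives $b_n(j,k)=O(n^{-a/3})$, so these states contribute $O(n^{-(a-1)/3})$.

In contrast, the union bound (5) is infinite for every $n\geq1$ when $a\le2$. Indeed, for $k\ge n$, each of the rivals $j\in[k/2,k)$ contributes $\Omega(k^{-a})$ to it.

## 6 Conclusion and Further Work

We have shown that, for every number of independent observations, the distance of the error probability from its limit is determined by one rival per secret, up to a factor depending only on the number of observables. The best such factor is $2^{\Theta(l)}$.

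Our upper and lower bounds on the base of this exponential are far apart, and narrowing them would make the estimate more useful numerically. We also leave open whether $l$ can be replaced by the rank of the channel matrix, and whether a similar theorem holds for an attacker with $k$ guesses, using sets of $k+1$ secrets in place of pairs.
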